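# THREE SURVIVING EXPERTS: ROUTER MARGINS AND PERMANENT STARVATION UNDER LOAD BALANCING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A load-balancing loss can favor an unused expert on every input and still fail to revive it. We ask how many experts such a loss is guaranteed to keep in use when $E$ linear experts and a softmax router are trained jointly. For strong quadratic balancing and routing features with nonnegative inner products, the answer is exactly $\min\{E,3\}$. Every finite initialization retains at least this many. For every $E\ge4$ and every balancing strength, there is a model in which an open set of initializations retains only three.

The mechanism is governed by one number $\gamma$, the smallest winning logit of the hard-margin classifier that separates the specializing experts. Under strong balancing and strict complementarity, recovery from a logit gap $M$ takes time $\Theta(e^{M/(1-\gamma)})$ when $\gamma<1$ and $\exp(\Theta(e^M))$ when $\gamma=1$. When $\gamma>1$, a large finite gap is never recovered. For $N$ equally spaced cues on a circle, divided into $K$ equal arcs, starvation occurs exactly when $1/K+1/N<1/2$. Permanent starvation also occurs under entropic balancing and under constant-step categorical updates.

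## 1 INTRODUCTION

Mixture-of-experts (MoE) training uses auxiliary losses to keep experts in use (Shazeer et al., 2017; Fedus et al., 2022). Anonymous (2026) proves that this works for two jointly trained linear experts with a binary cue. Under selected-expert training, no finite initialization leads to starvation, and an expert behind by a logit gap $M$ recovers in time $\Theta(e^M)$ at unit temperature.

With two experts, the rare expert has one competitor, whose logits barely move while it waits. With more experts, the competitors also compete with each other. Their winning logits diverge as they specialize, which reduces the rare expert's load and therefore its gradient. We ask whether specialization can outrun recovery, and how many experts survive when it does.

**Contributions.**

- **The guaranteed number of experts.** Strong balancing keeps $\min\{E,3\}$ experts in use from every finite initialization (Theorem 1). No balancing strength guarantees a fourth (Corollary 4).
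- **A recovery trichotomy.** A hard-margin quantity determines whether recovery is exponential, doubly exponential, or impossible, and gives the exact exponent in the first case (Theorem 2). Regular polygons realize all three cases (Theorem 3).
- **Other penalties and sampled dispatch.** Starvation persists for a broad class of convex penalties (Proposition 5). Under categorical updates, a dormant expert can with high probability receive no example at all (Theorem 6).

### 1.1 Relation to prior work

The closest work is Anonymous (2026), whose multi-expert objective and sampled estimator we use. Its non-starvation and recovery theorems concern two experts. Its multi-expert result is a local criterion at the homogeneous state. Kiselev (2026) studies load imbalance in a two-expert reinforcement model. Xu et al. (2026) treat a single routing vector and derive logarithmic or power-law recovery times from assumed bounds on a coefficient along the path. We derive the recovery scale from the data geometry, for a router shared across inputs.

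Softmax policy gradient can be delayed by competing actions (Shang et al., 2026; Mei & Osband, 2026), and it can miss the best action when actions share parameters (Lin et al., 2025). Here each dormant expert has its own bias, which can increase at all times without producing recovery. The Switch loss can reward dead experts through a mismatch between hard counts and soft probabilities (Tao et al., 2026; arXiv:2612.49105). Our penalty has no such mismatch.

Three earlier ideas enter the analysis. Demeter et al. (2020) show that a softmax class inside the convex hull of the other weight vectors loses probability. Our question is whether training moves it out in time. The technique of subtracting a hard-margin direction times $\log t$ is due to Soudry et al. (2018). Our energy estimate resembles the gradient inequalities of Mei et al. (2020). All estimates we need are proved below.

## 2 JOINT TRAINING AND THE NUMBER OF SURVIVING EXPERTS

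### 2.1 Problem setup and joint gradient flow

A cue $S\in\{1,\dots,N\}$ has probabilities $\pi_s>0$. Expert $j$ predicts $w_j^\top U$, where

$$\mathbb E[UU^\top\mid S]=I,\qquad \mathbb E[UY\mid S=s]=g_s,\qquad \mathbb EY^2<\infty .$$

The router sees fixed features $\psi_s$ with first coordinate $1$, so the first coordinate of $\theta_j$ is a bias. The logits, routing probabilities, and loads are

$$z_{sj}=\theta_j^\top\psi_s,\qquad p_{sj}=\frac{e^{z_{sj}}}{\sum_k e^{z_{sk}}},\qquad \rho_j=\sum_s\pi_sp_{sj}.$$

Put $\Lambda=\lambda E$. Up to a constant, the selected-expert risk plus the expected quadratic batch penalty is

$$F=\frac12\sum_{s,j}\pi_sp_{sj}|w_j-g_s|^2+\frac\Lambda2\sum_j\Big[(\rho_j-1/E)^2+\chi\operatorname{Var}(p_{Sj})\Big].\tag{1}$$

We call the first term the excess risk. The parameter $\chi\in[0,1]$ describes the batches. It is $1/B$ for $B$ independent cues and $0$ for population-level balancing.

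Define the cost and advantage of expert $j$ at cue $s$ by

$$h_{sj}=\tfrac12|w_j-g_s|^2+\Lambda[(1-\chi)\rho_j+\chi p_{sj}],\qquad A_{sj}=\sum_kp_{sk}h_{sk}-h_{sj}.\tag{2}$$

Euclidean gradient flow, with any relative expert rate $\nu>0$, is

$$\dot\theta_j=\sum_sf_{sj}\psi_s,\qquad f_{sj}=\pi_sp_{sj}A_{sj},\qquad \dot w_j=\nu\sum_s\pi_sp_{sj}(g_s-w_j).\tag{3}$$

We use unit temperature. A temperature $T$ rescales time and $\nu$, and replaces each gap $M$ by $M/T$.

Let $R$ exceed the norms of all $g_s$ and all initial experts. With $\pi_*=\min_s\pi_s$, set

$$\lambda_*=8R^2/\pi_*,\qquad r_*=\pi_*^2/(4E).$$

We call $\lambda\ge\lambda_*$ *strong balancing*. In this regime, every expert with load at most $r_*$ has positive advantage on every cue (Appendix A.1). An expert is *starved* if $\rho_j(t)\to0$.

### 2.2 Three experts always survive

**Theorem 1 (Global survival).** *Let $E\ge2$, $\chi\in[0,1]$, and $\lambda\ge\lambda_*$. Suppose $\psi_s^\top\psi_{s'}\ge0$ for all $s,s'$. From every finite initialization, each expert is either starved or has load above $r_*$ at all sufficiently large times. At least $\min\{E,3\}$ experts are of the second kind.*

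*If $E\ge3$ and the biases of experts $3,\dots,E$ in a fixed initialization are lowered by $M\ge0$, one of these experts reaches load $r_*$ within time $O(e^{2M})$.*

The feature condition holds for $\psi_s=(1,x_s)$ if all $|x_s|\le1$, or if all entries are nonnegative. It includes the binary features $(1,\pm1)$.

### 2.3 Why the number is three

Suppose only two experts carry appreciable load. Their router gradients are then controlled by their least decided cue, so their smallest logit difference grows no faster than $\log t$. The sum of all logits is conserved, and the winner receives only half of this difference. A third expert therefore has load at least of order $t^{-1/2}$. This is not integrable, and balancing eventually revives it. Appendix A gives the proof.

With three specialists, a winner can gain logit at the expense of a distant rival while remaining close to a near one. The next section measures this effect.

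## 3 ROUTER MARGINS AND LOAD RECOVERY

### 3.1 A hard-margin recovery criterion

Fix $1\le K<E$. Call experts $j\le K$ *active* and the others *dormant*. A *reference trajectory* solves (3) with the dormant experts removed from the softmax and $\Lambda$ unchanged.

An assignment $s\mapsto y_s$ onto $\{1,\dots,K\}$ defines a *hard state* by $p^*_{sj}=\mathbf 1\{j=y_s\}$ and $w^*_j=\mathbb E[g_S\mid y_S=j]$. The state is *strict* if $h_{sj}>h_{sy_s}$ there for every $s$ and every active $j\ne y_s$. No condition is placed on dormant costs.

If a reference trajectory converges to this state, the assignment is linearly separable. Its multiclass hard-margin classifier (Crammer & Singer, 2001) is

$$V=(v_1,\dots,v_K)=\arg\min\Big\{\sum_j|v_j|^2:\ (v_{y_s}-v_j)^\top\psi_s\ge1\ \text{ for all }s\text{ and }j\ne y_s\Big\}.\tag{4}$$

We call the state *regular* if (4) has Lagrange multipliers that are positive on every tight constraint. This is strict complementarity. Since $\sum_jv_j=0$, the winning logits and their minimum are

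$$\gamma_s=v_{y_s}^\top\psi_s=\frac1K\sum_{j\ne y_s}(v_{y_s}-v_j)^\top\psi_s,\qquad \gamma=\min_s\gamma_s\ \ge\ 1-\frac1K.\tag{5}$$

The *gap-$M$ initialization* starts the active experts and their router rows at the initial point of the reference trajectory. The dormant parameters take arbitrary fixed values, and each dormant bias is then lowered by $M$. Write

$$\rho_{\rm d}=\sum_{j>K}\rho_j,\qquad \tau_r=\inf\{t\ge0:\rho_{\rm d}(t)\ge r\}.$$

**Theorem 2 (Recovery trichotomy).** *Suppose the reference trajectory converges to a strict hard state. There is $r_0>0$ such that the following hold for each fixed $r\in(0,r_0]$ and all sufficiently large $M$.*

*(a) If $\gamma<1$ and $\lambda\ge\lambda_*$, then $\log\tau_r=M/(1-\gamma)+O(\sqrt M)$. If the state is also regular, then*

$$\tau_r=\Theta\big(e^{M/(1-\gamma)}\big).$$

*(b) If $\gamma=1$, $\lambda\ge\lambda_*$, and the state is regular, then $\log\tau_r=\Theta(e^M)$.*

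*(c) If $\gamma>1$, then $\tau_r=\infty$, with no restriction on $\lambda\ge0$. Uniformly in $t\ge0$,*

$$\rho_{\rm d}(t)=e^{-M}(1+t)^{-\gamma}\exp\Big(O\big(\sqrt{\log(e+t)}\big)\Big).$$

*The routing probabilities and active experts converge to the hard state, and $\int_0^\infty\rho_{\rm d}\,dt=O(e^{-M})$. These conclusions hold on a neighborhood of the initialization in the full parameter space.*

The theorem needs no sign condition on the features. For $K=1$, we have $\gamma=0$ and obtain the $e^M$ scale of Anonymous (2026). For $K=2$, (5) gives $\gamma=1/2$ for every feature geometry. In general, the exponent in (a) is at least $K$. Case (c) applies, for example, whenever every cue has some active rival whose margin exceeds $2$.

### 3.2 Why the threshold is one

The active router grows like $V\log t$. Suppose a dormant expert changes only its bias $b$. Its load is then about $e^bt^{-\gamma}$, and balancing gives

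$$\dot b\asymp e^bt^{-\gamma},\qquad b(0)=-M.$$

Recovery requires $\int_1^\tau t^{-\gamma}dt\asymp e^M$, which suggests the three cases.

This calculation ignores the motion of the experts and the effect of a returning expert on the active margins. Appendix B controls both. The main step for the upper bounds shows that the total probability of deviating from the hard assignment is $O(1/t)$ until half the recovery time, uniformly in $M$.

### 3.3 Regular polygons and sharpness

In the *polygon model*, the $g_s$ are $N$ equally spaced unit vectors in $\mathbb R^2$, with $\pi_s=1/N$ and $\psi_s=(1,g_s)$. Let $2\le K<E$, with $K$ dividing $N$. Split the cues into $K$ equal arcs with unit center directions $o_1,\dots,o_K$.

**Theorem 3 (Polygon classification).** *There is $k_0=k_0(K,N)>0$ with the following property. If $\Lambda\chi<k_0$, the reference trajectory from $\theta_j=0$ and $w_j=d_0o_j$, for any $d_0>0$, converges to the hard state of the arc assignment. This state is strict and regular, with*

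$$\gamma=\frac12\Big(1+\cot\frac\pi K\cot\frac\pi N\Big).\tag{6}$$

*Under strong balancing, recovery from a sufficiently large gap is as follows.*

| Geometry | Pairs $(K,N)$ | Recovery time |
|---|---|---|
| $1/K+1/N>1/2$ | $(2,N)$ | $\Theta(e^{2M})$ |
| $1/K+1/N>1/2$ | $(3,3)$ | $\Theta(e^{3M})$ |
| $1/K+1/N=1/2$ | $(3,6)$, $(4,4)$ | $\exp(\Theta(e^M))$ |
| $1/K+1/N<1/2$ | all others | $\infty$ |

These initializations have cue-independent routing. The first row shows that the time bound in Theorem 1 is sharp. The last row shows that its count is sharp.

**Corollary 4 (No fourth expert is guaranteed).** *Let $E\ge4$ and $\lambda>0$. Take the polygon model with $N=3E$ and $\chi<k_0(3,N)/\Lambda$. A nonempty open set of initializations starves exactly $E-3$ experts. Its limiting excess risk exceeds $1/7$, although the model can attain equal loads with excess risk below $3/E^2$.*

The condition on $\chi$ holds for population-level balancing and for sufficiently large independent batches. If $\lambda\ge\lambda_*$, every logit of every starved expert increases at all times. Each nevertheless has a finite limit.

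### 3.4 Other balancing potentials

Chen et al. (2026) propose convex potentials of the population load and recommend negative entropy. Its derivative is unbounded at zero load, but this does not prevent starvation.

**Proposition 5.** *Replace the penalty in (1) by $\sum_j\phi(\rho_j)$, where $\phi$ is convex and continuous on $[0,1]$ and $C^2$ on $(0,1]$. Suppose $\rho|\phi'(\rho)|\le C\rho^\kappa$ for some $\kappa\in(0,1]$. For every $E\ge4$, some polygon model has a nonempty open set of initializations that starves exactly $E-3$ experts.*

This covers the negative Shannon and Tsallis entropies at every strength. In contrast, $\phi=-\log$ excludes starvation, because $F$ is nonincreasing and diverges at zero load.

## 4 PERMANENT STARVATION UNDER CATEGORICAL UPDATES

For two experts, Anonymous (2026) shows that sampled recovery has a finite second moment under bounded-data and step-size conditions. We consider the $E$-expert form of that no-baseline algorithm.

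Take scalar experts, $U$ uniform on $\{-1,1\}$, and $Y=\bar g_{y_S}U$. Here $y$ is a linearly separable assignment, and $\bar g_1,\dots,\bar g_K$ are distinct. Each iteration draws $B$ independent examples and conditionally independent selections $J_b\sim p_{S_b\cdot}$. Let $\hat\rho_j$ be the fraction sent to expert $j$, and let $\ell_b=\frac12(w_{J_b}U_b-Y_b)^2$. The simultaneous updates are

$$\theta_j'=\theta_j-\frac\eta B\sum_b\Big[\ell_b\big(\mathbf 1\{J_b=j\}-p_{S_bj}\big)+\Lambda p_{S_bj}\Big(\hat\rho_j-\sum_kp_{S_bk}\hat\rho_k\Big)\Big]\psi_{S_b},$$

$$w_j'=w_j-\frac{\eta\nu}B\sum_b\mathbf 1\{J_b=j\}(w_jU_b-Y_b)U_b.\tag{7}$$

Their conditional mean increment is $\eta$ times the field (3) with $\chi=1/B$.

**Theorem 6 (Experts that are never selected).** *Suppose the hard state of $y$ is strict for $\chi=1/B$ and has $\gamma>1$. Initialize $\theta_j=Hv_j$ and $w_j=\bar g_j$ for $j\le K$. For $j>K$, take $\theta_j=0$ and any fixed $w_j$. There is $\eta_0>0$ such that, for each fixed $\eta\in(0,\eta_0]$, as $H\to\infty$,*

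$$\mathbb P(\text{no dormant expert is ever selected})\ge1-O(1/H).$$

The hypotheses hold for the features and arcs of the $(3,9)$ polygon whenever $\Lambda/B<\frac12\min_{j\ne k}(\bar g_j-\bar g_k)^2$. They can therefore be met for every $E\ge4$ and every $\lambda$.

## 5 CONCLUSION

Under softmax routing, the balancing gradient that reaches an expert vanishes with its load. Whether the total gradient is finite depends on how quickly the other experts specialize. Two specialists cannot make it finite, while three can. Small $\chi$ favors specialization (Qiu et al., 2025; Anonymous, 2026), and our examples of permanent starvation lie in that same regime.

The results concern linear experts, selected-expert loss, fixed features, and finitely many cues. They assume no router weight decay or adaptive preconditioning. Theorem 1 and the recovery upper bounds require strong balancing. We do not treat nonregular states at $\gamma=1$, or estimate the probability of starvation under standard random initializations.

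## A GLOBAL SURVIVAL

Throughout the appendices, the positive constants $c,C$ may change between lines. They do not depend on time, $M$, or $H$. We write $a\asymp b$ for $cb\le a\le Cb$.

### A.1 Boundedness and the advantage of a rare expert

By (3), each expert moves toward a convex combination of the $g_s$, so $|w_j|\le R$ at all times. Hence the advantages and all velocities are bounded, and solutions exist globally. We also have

$$\sum_jf_{sj}=0,\qquad \frac d{dt}\sum_j\theta_j=0,\qquad \dot F=-|\dot\theta|^2-|\dot w|^2/\nu.\tag{A.1}$$

Since $\rho_k\ge\pi_sp_{sk}$,

$$\sum_kp_{sk}[(1-\chi)\rho_k+\chi p_{sk}]\ge\pi_s\sum_kp_{sk}^2\ge\frac{\pi_*}E,\qquad (1-\chi)\rho_j+\chi p_{sj}\le\frac{\rho_j}{\pi_*}.$$

Thus $A_{sj}\ge\lambda\pi_*-\lambda E\rho_j/\pi_*-2R^2$. In particular,

$$\lambda\ge\lambda_*\ \text{ and }\ \rho_j\le r_*\quad\Longrightarrow\quad A_{sj}\ge\lambda\pi_*/2\ \text{ for all }s.\tag{A.2}$$

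### A.2 Proof of Theorem 1

**The dichotomy.** Since $F\ge0$, (A.1) shows that $|\dot\theta|^2$ is integrable. It is a polynomial in the bounded variables $(w,p)$, whose velocities are bounded, so it is uniformly continuous. Hence $\dot\theta\to0$. By (A.2), the bias velocity of expert $j$ is at least $c\rho_j$ whenever $\rho_j\le r_*$. For each $\epsilon>0$, the load therefore eventually avoids $[\epsilon,r_*]$. Continuity gives the dichotomy.

**Growth of two specialists.** Let $E\ge3$. Suppose $\rho_j\le r_*$ for all $j\ge3$ on an interval $[0,\tau]$. Then $f_{sj}\ge0$ for $j\ge3$. Since

$$\dot z_{sj}=\sum_{s'}(\psi_s^\top\psi_{s'})f_{s'j},$$

these experts' logits are nondecreasing. By (A.1), $z_{s1}+z_{s2}$ is nonincreasing.

Put $\mu=\min_s\max\{z_{s1},z_{s2}\}$. For every cue,

$$\min\{p_{s1},p_{s2}\}\le e^{-|z_{s1}-z_{s2}|}=e^{z_{s1}+z_{s2}-2\max\{z_{s1},z_{s2}\}}\le Ce^{-2\mu}.$$

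We have both $f_{s1}\le Cp_{s1}$ and $f_{s1}\le-f_{s2}\le Cp_{s2}$, and the same bounds with the two experts exchanged. The nonnegative inner products now give $\dot z_{s1},\dot z_{s2}\le Ce^{-2\mu}$. Hence $\dot\mu\le Ce^{-2\mu}$ almost everywhere, and

$$e^{\mu(t)}\le C\sqrt{1+t}.$$

**Recovery of a third expert.** Let $Z_s=\sum_ke^{z_{sk}}$ and $W=\sum_se^{-z_{s3}}$. The load bounds give $p_{s1}+p_{s2}\ge3/4$, so $\min_sZ_s\le\frac83e^\mu$. Also $\dot z_{s3}\ge f_{s3}\ge cp_{s3}$. Therefore

$$\dot W\le-c\sum_sZ_s^{-1}\le-c(1+t)^{-1/2}.$$

Since $W>0$, we obtain $\sqrt{1+\tau}\le1+CW(0)$. For the gap initialization, $W(0)=O(e^M)$, which proves the time bound.

If at most two experts survived, relabeling and shifting time would allow arbitrarily large $\tau$, a contradiction.

For $E=2$, suppose $\rho_2\le r_*$ from some time on. Then each $z_{s1}$ is nonincreasing and $Z_s\le\frac43e^{z_{s1}}\le C$. The positive function $\sum_se^{-z_{s2}}$ has derivative at most $-c$, again a contradiction. $\square$

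## B THE RECOVERY TRICHOTOMY

We prove Theorem 2 and write $\tau=\tau_r$.

### B.1 Confinement near the hard state

Consider pairs $i=(s,j)$ with $j\ne y_s$. Call the pair *rival* if $j\le K$ and *dormant* otherwise. Write $p_i=p_{sj}$ and $f_i=f_{sj}$, and set

$$L=\sum_{(s,j)\text{ rival}}\pi_sp_{sj},\qquad u=L+\rho_{\rm d},\qquad Q=\sum_{j\le K}|w_j-w_j^*|^2 .$$

Let $F^*$ and $\rho_j^*$ be the objective and loads at the hard state. They do not depend on the dormant experts. By strictness, there is $\epsilon>0$ such that on $\mathcal N=\{Q+u\le\epsilon\}$ we have $p_{sy_s}\ge1/2$, $-f_i\asymp p_i$ for rival pairs, and

$$c(Q+L)-C\rho_{\rm d}\le F-F^*\le C(Q+u).\tag{B.1}$$

To see (B.1), note that $F(w,p^*)-F^*=\frac12\sum_{j\le K}\rho_j^*|w_j-w_j^*|^2$. Convexity in $p$ gives

$$F(w,p)-F(w,p^*)\ge\sum_s\sum_{j\ne y_s}\pi_sp_{sj}\,(h_{sj}-h_{sy_s})(w,p^*)\ge cL-C\rho_{\rm d}.$$

Bounded costs give the upper bound.

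Since $F$ is nonincreasing, (B.1) yields $r_0\in(0,r_*]$ with the following property: a trajectory that reaches $Q+u\le r_0$ stays in $\mathcal N$ as long as $\rho_{\rm d}\le r_0$.

Choose $t_0$ at which the reference trajectory has $Q+L<r_0/2$. On $[0,t_0]$, bounded velocities give $\rho_{\rm d}\asymp e^{-M}$. By Grönwall's inequality, the active parameters are within $O(e^{-M})$ of the reference there. For large $M$, the trajectory therefore lies in $\mathcal N$ on $[t_0,\tau]$. We shift time so that $t_0=1$, which does not affect the claimed orders.

### B.2 The residual around the hard-margin direction

Extend $V$ by zero dormant rows. For $i=(s,j)$, define

$$n_i=(e_{y_s}-e_j)\otimes\psi_s,\qquad m_i=\langle n_i,V\rangle .$$

Then $m_i\ge1$ for rival pairs and $m_i=\gamma_s$ for dormant pairs. Let $\mathcal T$ be the set of rival pairs with $m_i=1$. The optimality conditions of (4) give $V=\sum_{i\in\mathcal T}\alpha_in_i$ with $\alpha_i\ge0$. In the regular case, take all these multipliers positive. Put $\alpha_i=0$ outside $\mathcal T$.

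Let $X(t)=\theta(t)-\theta(1)-V\log t$ and $x_i=\langle n_i,X\rangle$. By (3) and (A.1),

$$\dot X=\sum_i(-f_i-\alpha_i/t)\,n_i.\tag{B.2}$$

The identity $p_i=p_{sy_s}e^{-\langle n_i,\theta\rangle}$ gives, on $[1,\tau]$,

$$\begin{aligned}-f_i&\asymp p_i\asymp t^{-m_i}e^{-x_i}&&\text{(rival)},\\ |f_i|&\le Cp_i,\quad p_i\asymp e^{-M}t^{-m_i}e^{-x_i}&&\text{(dormant)}.\end{aligned}\tag{B.3}$$

Under strong balancing, (A.2) also gives $f_i\asymp p_i$ for dormant pairs.

For $a\in[c,C]$ and $b,\alpha\in[0,C]$, considering the two signs of $x$ shows that

$$(ax+b)e^{-x}-\alpha x\le C'-\alpha|x|\qquad(x\in\mathbb R).\tag{B.4}$$

Take the inner product of (B.2) with $X$ and apply (B.4) to each rival pair:

$$\frac12\frac d{dt}|X|^2\le\frac Ct-\sum_{i\text{ dormant}}f_ix_i.\tag{B.5}$$

In the regular case, write $X=X^\parallel+X^\perp$, where $X^\parallel$ is the orthogonal projection onto $\operatorname{span}\{n_i:i\in\mathcal T\}$. Then $\sum_{i\in\mathcal T}\alpha_i|x_i|\ge c|X^\parallel|$. With $\varphi=\sum_{i\notin\mathcal T}|f_i|$, (B.2) and (B.4) give

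$$\frac12\frac d{dt}|X^\parallel|^2\le\frac{C-c|X^\parallel|}t+C|X^\parallel|\varphi,\qquad |\dot X^\perp|\le C\varphi .$$

Thus there is a constant $D$ such that $\frac d{dt}|X^\parallel|\le-c/t+C\varphi$ whenever $|X^\parallel|>D$. Integrating,

$$|X^\perp(t)|+\big(|X^\parallel(t)|-D\big)_++c\int_1^t\mathbf 1\{|X^\parallel|>D\}\frac{dt'}{t'}\le C\int_1^t\varphi\,dt'.\tag{B.6}$$

### B.3 Starvation and the recovery lower bounds

Let $I(t)=\int_1^t\rho_{\rm d}\,dt'$, and let $\sigma$ be the first time at which $I=1$. Set $\omega(t)=1$ in the regular case and $\omega(t)=\sqrt{\log(et)}$ otherwise.

For $t\le\min\{\sigma,\tau\}$, (B.5) gives

$$\sup_{[1,t]}|X|^2\le C\log t+C\sup_{[1,t]}|X|,$$

so $|X(t)|\le C\sqrt{\log(et)}$. By (B.3), each rival term with $m_i>1$ then has a bounded integral. The dormant terms have integral at most $CI\le C$. In the regular case, (B.6) therefore bounds $X$. In both cases,

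$$|X(t)|\le C\omega(t),\qquad \rho_{\rm d}(t)=e^{-M}t^{-\gamma}e^{O(\omega(t))}\qquad(t\le\min\{\sigma,\tau\}).\tag{B.7}$$

For $K\ge2$ we have $\gamma\ge1/2$, and for $K=1$ the state is vacuously regular. Hence $\rho_{\rm d}\le Ce^{-M}<r$ on this interval.

If $\gamma>1$, then (B.7) also gives $I\le Ce^{-M}<1$. Neither stopping time is reached, so (B.7) holds for all $t$. By (B.3), $u\to0$. The equation

$$\dot w_j=-\nu\rho_j^*(w_j-w_j^*)+O(u),\qquad j\le K,\tag{B.8}$$

then gives $w_j\to w_j^*$. The argument uses only three facts at time $1$: $Q+u<r_0$, the experts lie in the ball of radius $R$, and $\theta$ is bounded apart from the shift by $M$. These persist under small changes of the initialization. This proves (c).

In cases (a) and (b), the lower bound in (B.7) is not integrable. Hence $\sigma$ is finite and $\sigma<\tau$. Substituting (B.7) into $I(\sigma)=1$ gives

$$\log\sigma=\frac M{1-\gamma}+O(\omega(\sigma))\ \text{ in (a)},\qquad \log\sigma\asymp e^M\ \text{ in (b)}.\tag{B.9}$$

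In (a), it follows that $\omega(\sigma)=O(\sqrt M)$. This proves the lower bounds.

### B.4 An estimate up to half the recovery time

From now on, assume $\lambda\ge\lambda_*$. We claim that

$$u(t)\le C/t\qquad\text{for all finite }t\in[1,\tau/2].\tag{B.10}$$

Let $\tilde V$ be $V$ with every dormant bias set to $1+\max_s\gamma_s$. Then $\langle n_i,\tilde V\rangle\ge1$ for rival pairs and $\langle n_i,\tilde V\rangle\le-1$ for dormant pairs. Since $\dot\theta=-\sum_if_in_i$, we get $\langle\dot\theta,\tilde V\rangle\ge cu$. Hence $|\dot\theta|\asymp u$. The bound $|\dot p_i|\le Cp_i|\dot\theta|$ then gives $|\dot u|\le Cu^2$.

Put $\mathcal E=F-F^*$. By (B.1) and (B.8),

$$|\mathcal E|\le C(\sqrt Q+u)\le C(|\dot w|+|\dot\theta|).$$

Thus (A.1) yields $\dot{\mathcal E}\le-c(\mathcal E^2+u^2)$ on $[1,\tau]$.

Let $4\le t\le\tau/2$. If $\mathcal E(t/2)>0$, then $1/\mathcal E$ is positive and increases at rate at least $c$ on $[1,t/2]$. Hence $\mathcal E(t/2)\le C/t$. If $\mathcal E(t)<0$, then $1/|\mathcal E|$ is positive and decreases at rate at least $c$ on $[t,2t]$. Hence $-\mathcal E(t)\le C/t$. In all cases,

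$$\int_{t/2}^tu^2\,dt'\le C\big[\mathcal E(t/2)-\mathcal E(t)\big]\le C/t.$$

Some time in $[t/2,t]$ therefore has $u\le C/t$. Integrating $|\dot u|\le Cu^2$ from that time gives $u(t)\le C/t$. For $t<4$, the claim follows from $u\le1$.

### B.5 The recovery upper bounds

If $\tau\le2\sigma$, (B.9) completes the proof. Otherwise, consider finite $t\in[\sigma,\tau/2]$. Call a dormant pair $k$ *critical* if $m_k=\gamma$. For such a pair, (B.3) and (B.10) give

$$-x_k\le M-(1-\gamma)\log t+C.\tag{B.11}$$

Choose $\delta>0$ so that $m_i-\gamma\ge\delta(1+|n_i|+|n_k|)$ for every noncritical dormant $i$ and every critical $k$. For large $M$, the inequality $|X|<\delta\log t$ holds at $t=\sigma$. While it holds, noncritical dormant pairs satisfy $p_i\le Ct^{-\delta}p_k\le Ct^{-1-\delta}$, so $|f_ix_i|\le C/t$. Using $f_k\ge0$, (B.10), and (B.11) in (B.5) gives

$$\frac d{dt}|X|^2\le\frac Ct+C\rho_{\rm d}\,\big[M-(1-\gamma)\log t\big]_+.\tag{B.12}$$

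In each case below, we deduce $|X|\le C\sqrt{\log t}$. Since $\sigma\to\infty$ with $M$, continuity then extends $|X|<\delta\log t$, and hence (B.12), to all of $[\sigma,\tau/2]$.

**Case (a).** Integrate (B.12), using (B.9) and (B.10):

$$|X(t)|^2\le C\omega(\sigma)^2+C\log(t/\sigma)\le C\log t.$$

Substituting into (B.11) and using (B.9) again,

$$\log(t/\sigma)\le C\omega(\sigma)+C\sqrt{\log(t/\sigma)}.$$

Thus $\log(t/\sigma)\le C\omega(\sigma)$ for every finite $t\in[\sigma,\tau/2]$. It follows that $\tau$ is finite and $\log\tau\le\log\sigma+C\omega(\sigma)$. This proves (a).

**Case (b).** The dormant bias coordinates of $X$ sum to $\int_1^t\sum_{i\text{ dormant}}f_i\,dt'\ge cI$, so $I\le C|X|$. Integrating (B.12) gives $|X|^2\le C\log t+CMI$. Since $\log t\ge ce^M$,

$$|X|+I\le C\big(M+\sqrt{\log t}\big)\le C\sqrt{\log t}.\tag{B.13}$$

Together with (B.7) and (B.3), this shows that $\int|f_i|$ is bounded on $[1,\tau/2]$ for every pair with $m_i>1$. Consequently,

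$$X^\perp=\xi+O(1),\qquad \xi=-\sum_{k\text{ critical}}\beta_kn_k^\perp,\qquad \beta_k(t)=\int_1^tf_k\,dt'\ge0.$$

Put $J=\sum_k\beta_k$. Tight constraints have no dormant coordinates, so the dormant biases of $\xi$ sum to $J$. Therefore

$$J^2/E\le|\xi|^2=\sum_k\beta_k\langle-n_k,\xi\rangle\le J\max_k\langle-n_k,\xi\rangle .$$

At any time with $|X^\parallel|\le D$, some critical pair thus has $-x_k\ge J/E-C$. At such times, (B.3) gives $\dot J\ge ce^{-M}e^{J/E}/t$. Since $J$ is nondecreasing,

$$\int_1^t\mathbf 1\{|X^\parallel|\le D\}\frac{dt'}{t'}\le Ce^M\int_0^\infty e^{-J/E}\,dJ\le Ce^M.$$

By (B.6) and (B.13), the remaining times contribute at most $C(1+I)\le C\sqrt{\log t}$. Adding the two contributions gives

$$\log t\le Ce^M+C\sqrt{\log t}.$$

Hence $\log\tau\le Ce^M$, which proves (b). $\square$

## C THE POLYGON MODEL

### C.1 The hard-margin classifier

Put $\zeta=[2\sin(\pi/K)\sin(\pi/N)]^{-1}$ and $v_j=(0,\zeta o_j)$. A cue makes an angle $\vartheta\in[0,\pi/K-\pi/N]$ with its own center. Its smallest margin is

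$$\zeta\big[\cos\vartheta-\cos(2\pi/K-\vartheta)\big]=2\zeta\sin(\pi/K)\sin(\pi/K-\vartheta)\ge1,$$

with equality at the ends of each arc. Thus $V$ is feasible and has tight constraints.

The dihedral group of the $K$ arcs acts orthogonally on the active parameters and permutes the tight constraints. Hence $\sum_{i\in\mathcal T}n_i$ is invariant, and its rows have the form $(a_0,a_1o_j)$. The rows sum to zero, so $a_0=0$. Its inner product with $V$ is $|\mathcal T|>0$, so it is a positive multiple of $V$. This proves both optimality and regularity.

The smallest winning logit is $\zeta\cos(\pi/K-\pi/N)$, which equals (6). Moreover,

$$\gamma-1=\zeta\cos(\pi/K+\pi/N),$$

which has the sign of $1/2-1/K-1/N$.

### C.2 Convergence of the reference trajectory

By symmetry and conservation of $\sum_j\theta_j$, the reference trajectory has the form $w_j=d\,o_j$ and $\theta_j=(0,\beta o_j)$. Its loads all equal $1/K$. Put $\xi_{sj}=o_j^\top g_s$ and

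$$a(\beta)=\sum_{s,j}\pi_sp_{sj}\xi_{sj},\qquad b(\beta)=\frac{\sum_s\pi_s\operatorname{Cov}_{j\sim p_{s\cdot}}(\xi_{sj},p_{sj})}{a'(\beta)}.$$

Here $a(0)=0$ and $a'=\sum_s\pi_s\operatorname{Var}_{j\sim p_{s\cdot}}(\xi_{sj})>0$. Restricting the gradient flow to this subspace gives

$$\dot d=\frac\nu K\big(a(\beta)-d\big),\qquad \dot\beta=\frac{a'(\beta)}K\big(d-\Lambda\chi\,b(\beta)\big).$$

For $\beta\ge0$, we have $|p_{sj}-p_{sk}|\le\min\{1,\beta|\xi_{sj}-\xi_{sk}|\}$. Writing the covariance and variance as sums over pairs $(j,k)$ gives

$$0\le b(\beta)\le C\min\{\beta,1\}\le C_0\,a(\beta),$$

where $C_0$ depends only on $K$ and $N$.

Suppose $\Lambda\chi<1/C_0$. For each $\beta_1>0$, the boundary signs show that $\{\beta\ge\beta_1,\ d\ge a(\beta_1)\}$ is forward invariant. It contains no equilibrium, since $d=a(\beta)$ forces $\dot\beta>0$. The trajectory enters such a set because $d_0>0$ and $\dot\beta(0)>0$. Every finite limit point of a gradient flow is an equilibrium, and $d$ is bounded. Hence $\beta\to\infty$ and

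$$d\to\bar a=\mathbb E[o_{y_S}^\top g_S]=\frac{K\sin(\pi/K)}{N\sin(\pi/N)}.$$

The limit is the hard state of the arcs. At this state,

$$h_{sj}-h_{sy_s}=\bar a(\xi_{sy_s}-\xi_{sj})-\Lambda\chi\ge\bar a/\zeta-\Lambda\chi$$

for every rival pair. Taking $k_0=\min\{1/C_0,\bar a/\zeta\}$ and applying Theorem 2 proves Theorem 3. $\square$

### C.3 Proofs of Corollary 4 and Proposition 5

For $K=3$ and $N=3E\ge12$, we have $\gamma>1$, so Theorem 2(c) applies. The limiting excess risk is $(1-\bar a^2)/2$. The value of $\bar a$ decreases with $N$ and is below $0.84$ at $N=12$, so this risk exceeds $1/7$.

Alternatively, divide the cues into $E$ arcs of three, and let each expert equal the middle vector of its arc. This hard assignment has excess risk at most $\frac12(2\pi/N)^2<3/E^2$. Symmetric finite routers approach it with exactly equal loads. This proves Corollary 4.

For Proposition 5, take $K=3$ and use (6) to choose $N$ with $\kappa\gamma>1$. The costs are now $h_{sj}=\frac12|w_j-g_s|^2+\phi'(\rho_j)$. The penalty is constant on the symmetric subspace, and the active loads are equal. The reference trajectory and its strictness are therefore those of Appendix C.2 with $\chi=0$.

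For dormant $j$, the hypothesis gives

$$p_{sj}|h_{sj}|\le C\rho_{\rm d}^\kappa,\qquad |\phi(\rho_j)-\phi(0)|\le C\rho_{\rm d}^\kappa.$$

Velocities remain bounded, and the finite-time perturbation of the reference is $O(e^{-\kappa M})$. Inequality (B.1) holds with $\rho_{\rm d}$ replaced by $\rho_{\rm d}^\kappa$ on both sides, so confinement still holds. In (B.3), only the bound on dormant forces changes, to $|f_i|\le C\rho_{\rm d}^\kappa$.

The argument of Appendix B.3, with $I=\int\rho_{\rm d}^\kappa$, again yields (B.7). Since $\kappa\gamma>1$, we get $I\le Ce^{-\kappa M}<1$, and neither stopping time is reached. Convergence and openness follow as before. $\square$

## D CATEGORICAL UPDATES

We prove Theorem 6 using the notation of Appendix B. Let $\mathbb E_n$ denote expectation given the history before iteration $n$, and let $\Delta$ denote a one-step increment. Put

$$t_n=e^H+\eta n,\qquad X_n=\theta(n)-V\log t_n,\qquad q_n=\sum_{j\le K}|w_j(n)-\bar g_j|.$$

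Then $X_0=0$ and $q_0=0$. Let $n_*$ be the first $n$ at which one of the following holds:

1. a dormant expert has been selected;
2. $|X_n|>\delta\log t_n$;
3. $q_n>\epsilon'$, where $\epsilon'=\sqrt{\epsilon/2}$.

We have $p_i=p_{sy_s}t_n^{-m_i}e^{-x_i}$ for every pair, and $\gamma>1$. We can thus choose $\delta>0$ so that, for $n<n_*$,

$$u_n\le Ct_n^{-3/4},\qquad \rho_{{\rm d},n}\le Ct_n^{-1-\delta}.\tag{D.1}$$

For large $H$, the state lies in $\mathcal N$ before $n_*$, and the rival estimates in (B.3) apply. We bound the probability of each reason for stopping.

**Dormant selections.** A union bound and (D.1) give probability at most $CB\sum_nt_n^{-1-\delta}=O(e^{-\delta H})$.

**Router excursions.** Let $\mathcal M_n$ be the event that some example in iteration $n$ has $J_b\ne y_{S_b}$. Its conditional probability is at most $Bu_n$. By (7), $|\Delta\theta|\le C\eta$ before stopping, and $|\Delta\theta|\le C\eta u_n$ off $\mathcal M_n$. Hence $\mathbb E_n|\Delta\theta|^2\le C\eta^2u_n$.

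Write $\log(t_{n+1}/t_n)=\vartheta_n\eta/t_n$ with $\vartheta_n\in(0,1]$. For $\eta\le1$ and $n<n_*$, unbiasedness, (B.4), and (D.1) give

$$\mathbb E_n\Delta|X|^2\le\eta\sum_{i\text{ rival}}\Big[-2f_ix_i-\frac{2\vartheta_n\alpha_ix_i}{t_n}+Cp_i\Big]+C\eta\rho_{{\rm d},n}(1+|X_n|)+\frac{C\eta^2}{t_n^2}\le\frac{C\eta}{t_n}.$$

Therefore $\mathbb E|X_{\min\{n,n_*\}}|^2\le C\log t_n$. Apply Markov's inequality at the last index of the block $\log t_n\in[2^kH,2^{k+1}H)$. The probability of stopping for the second reason in this block is at most

$$\frac{C\,2^{k+1}H}{(\delta2^kH)^2}.$$

The sum over $k\ge0$ is $O(1/H)$.

**Expert excursions.** For $j\le K$, (7) gives

$$w_j'-\bar g_j=(1-\eta\nu\hat\rho_j)(w_j-\bar g_j)+\frac{\eta\nu}B\sum_{b:J_b=j}(\bar g_{y_{S_b}}-\bar g_j).$$

Take $\eta\nu\le1$. Before stopping, $\mathbb E_n\hat\rho_j=\rho_j\ge c$, so

$$q_{n+1}\le q_n+C\eta\mathbf 1_{\mathcal M_n},\qquad \mathbb E_nq_{n+1}\le(1-c\eta)q_n+C\eta t_n^{-3/4}.$$

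For large $H$, induction on the second inequality gives $\mathbb E[q_n\mathbf 1\{n<n_*\}]\le Ct_n^{-3/4}$.

Choose $\eta_0$ so that the jump in the first inequality is at most $\epsilon'/2$. Stopping for the third reason at $n+1$ then requires both $q_n>\epsilon'/2$ and $\mathcal M_n$. By Markov's inequality and conditioning, this has probability at most $Ct_n^{-3/2}$. The sum over $n$ is $O(e^{-H/2})$.

Altogether, $\mathbb P(n_*<\infty)=O(1/H)$. On the complementary event, no dormant expert is ever selected. $\square$
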